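# How fast does self-normalization generalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-normalized log-linear model is trained so that its log-normalizer is close to zero on the training contexts. Andreas and Klein (2015) bounded the gap between training and held-out normalization error at rate $n^{-1/2}$, however well the model normalizes. We determine the worst-case gap as a function of the error itself, both for the mean absolute log-normalizer and for its mean square. The upper bound holds for every training procedure and every distribution of bounded contexts. Under mild conditions on the dimension and the weight scale, it is matched up to constant factors at every error level up to that of a randomly initialized model. For example, take $d\ge\log n$ features, $k$ classes and scores bounded by $\beta$. A model whose training error is negligible then has held-out errors of order at most $\beta k\sqrt{d\log n}/n$ and $\beta^2k\log n/n$ respectively, and both orders are attained.

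## 1 Introduction

This paper determines how well a log-linear model must normalize on new contexts, given that it nearly normalizes on its training set.

Computing a normalizer over a large vocabulary is expensive. Language models are therefore sometimes trained to keep it near one, so that it can be ignored at test time (Vaswani et al., 2013; Devlin et al., 2014). Andreas and Klein (2015, Theorem 2) gave the first generalization bound for this practice. Suppose there are $n$ contexts, $k$ classes, $d$ features of magnitude at most $R$, and weights of magnitude at most $B$. Put $\beta=dBR$. Their argument bounds the gap between the training and population means of $|\log Z|$ by[^1]

$$O\left(\beta\sqrt{\frac{dk\log(\beta n)+\log(1/\delta)}{n}}+\frac1n\right).\tag{1}$$

Andreas et al. (2015) went on to study the likelihood cost of self-normalization, measuring normalization by the mean of $(\log Z)^2$.

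[^1]: The printed statement lacks the leading factor $\beta$, which accounts for the range of the loss and cannot be dropped. Take $d=k=R=1$, $\theta=B$, and $X$ uniform on $\{0,1\}$. The gap has order $B/\sqrt n$, while the printed bound grows only as $\sqrt{\log B}$. We compare with the corrected form (1) throughout.

General results in learning theory improve (1) in several ways. Relative deviation inequalities give a rate $\tilde O(\beta dk/n)$ when the training error vanishes (Haussler, 1992; Bartlett et al., 2005). Norm-based analyses give $\tilde O(\beta\sqrt{k/n})$ at every error level (Lei et al., 2019; Foster and Rakhlin, 2019). Appert and Catoni (2021) and Attias and Kontorovich (2024) treat the related case of maxima of linear functions. For the squared log-normalizer, optimistic bounds for smooth losses give $\beta^2k/n$ times three logarithmic factors (Srebro et al., 2010; Reeve and Kabán, 2020).

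The closest results for the squared loss come from sparsification. Rudelson (1999) obtained a single logarithm for squares of linear functions. For squared maxima of linear functions, Lee (2023) and Jambulapati et al. (2023) obtained a product of two.

We ask two questions. *How small* is the gap for a model that normalizes well? And *how large* can it actually be? Our answers agree up to constant factors, as Table 1 illustrates. For the absolute error, the new bound is polynomially smaller than each of the bounds above. For the squared error, it has Rudelson's single logarithm for any number of classes. Larsen and Schalburg (2025) give a risk-dependent characterization in a similar spirit for the margin error of a single halfspace.

| Approach | Mean absolute $\log Z$ | Mean squared $\log Z$ |
|---|---|---|
| Equation 1 | $\tilde O(\beta\sqrt{dk/n})$ | not treated |
| Relative deviations | $\tilde O(\beta dk/n)$ | $\tilde O(\beta^2dk/n)$ |
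| Norm-based and optimistic bounds | $\tilde O(\beta\sqrt{k/n})$ | $O(\beta^2k\log^3(\beta n)/n)$ |
| This paper | $\Theta(\beta k\sqrt{d\log n}/n)$ | $\Theta(\beta^2k\log n/n)$ |

*Table 1: Worst-case held-out error of a model with negligible training error, under the conditions of Corollary 4 and with $d\ge\log n$.*

## 2 Preliminaries

A log-linear model gives class $y\in\{1,\dots,k\}$ the probability $\exp\{\theta_y^\top x\}/Z(x;\theta)$ in context $x\in\mathbb R^d$, where

$$Z(x;\theta)=\sum_y\exp\{\theta_y^\top x\}.$$

Contexts $X,X_1,\dots,X_n$ are i.i.d. with $\|X\|_\infty\le R$, and $\theta$ ranges over $[-B,B]^{dk}$. Every score lies in $[-\beta,\beta]$, so $|\log Z-\log k|\le\beta$. We assume $\beta\ge\log k$, since otherwise no context can be normalized.[^2] In particular $|\log Z|\le2\beta$.

[^2]: If $\beta<\log k$, then $|\log Z|$ differs by a constant from the nonnegative function $\log Z-(\log k-\beta)$. Our upper-bound proofs apply verbatim to this function, so (1) is recovered in that case too.

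**Definition 1.** For $1\le p\le2$, the *normalization risk* of $\theta$ and its empirical version are

$$\mathcal L_p=\mathbb E|\log Z(X;\theta)|^p,\qquad \hat{\mathcal L}_p=\frac1n\sum_i|\log Z(X_i;\theta)|^p .$$

Equation 1 concerns $p=1$. The penalty used in training is $p=2$.

**Definition 2.** The *effective score size* at risk level $r\ge0$ is $\sigma(r)=BR\sqrt{d\,\ell(r)}$, where

$$\ell(r)=\min\Big\{d,\ \log(2k)+\log\min\{n,\,1+\beta^p/r\}\Big\}$$

and $\beta^p/0=\infty$.

Thus $\sigma(r)\le\beta$ and $\sigma(r)\le BR\sqrt{d\log(2kn)}$. For intuition, suppose the weights are random signs $\pm B$, the features are $\pm R$, and $d\ge\log k$. The largest score then has order $BR\sqrt{d\log k}$, whereas the largest possible score is $dBR$.

Logarithms are natural. The letter $C$ denotes a universal constant that may change from line to line, and $\asymp$ means equality up to constant factors. We have not tried to make the constants small.

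## 3 How small is the gap?

Our main result is a fast-rate parameter-counting bound in which each parameter costs only the effective score size.

**Theorem 1.** *Fix $p\in[1,2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in[-B,B]^{dk}$ satisfies*

$$\Big|\sqrt{\hat{\mathcal L}_p}-\sqrt{\mathcal L_p}\Big|\le C\sqrt\varepsilon,\qquad \varepsilon=\frac{dk\,\sigma(\mathcal L_p)^p+\beta^p\log(1/\delta)}{n}.\tag{2}$$

Up to the value of $C$, this is equivalent to

$$|\hat{\mathcal L}_p-\mathcal L_p|\le C\big(\sqrt{\mathcal L_p\,\varepsilon}+\varepsilon\big).\tag{3}$$

One direction follows by factoring a difference of squares. The other follows from $|\sqrt a-\sqrt b|\le\min\{|a-b|/\sqrt b,\sqrt{|a-b|}\}$.

Substituting the crude bounds $\mathcal L_1\le2\beta$ and $\sigma\le\beta$ already gives (1) without its logarithm. Substituting $\sigma(0)$ for $\sigma(\mathcal L_p)$ gives a bound that can be evaluated from training data.

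*Proof sketch.*[^3] After symmetrization, the worst $\theta$ is a function of $n$ random signs. We reveal it at successively finer scales, spending a unit of entropy only when doing so explains enough variance. The unrevealed part is then subgaussian in every direction. Since $\log Z$ is convex in $\theta$, a single gradient controls its one-sided error at all scales. We can therefore sum over scales *before* taking a union bound over classes. Finally, we weight the error in each context by the size of its log-normalizer, which brings $\mathcal L_p$ into the bound.

[^3]: Complete proofs are in the appendices.

The argument draws on several earlier ideas. The partitions are built by energy increment, as in Frieze and Kannan (1999), and resemble the entropy-efficient decompositions of Eldan (2020). Chaining with information in place of covering numbers appears in Asadi et al. (2018). The gain from summing squares across scales underlies Talagrand's ellipsoid theorem (see van Handel, 2018). The one-sided use of a gradient is standard in the convex Poincaré inequality (Boucheron et al., 2013).

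The core of the proof uses little about $\log Z$, so we record it in general form.

**Proposition 2.** *Let $\Theta\subset\mathbb R^D$ be compact, with $\|\theta\|_2\le\Lambda$ on $\Theta$. Suppose each $f(x;\cdot)$ is convex on $\mathbb R^D$ and has, at every point, a subgradient in the convex hull of $k$ vectors $T(x,1),\dots,T(x,k)$ of Euclidean norm at most $\rho$. Put $W=\Lambda\rho$, and suppose $|f|\le A\le2W$ on $\Theta$. Define the risks with $f$ in place of $\log Z$, and fix $p\in[1,2]$. Then with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

$$\Big(\sqrt{\hat{\mathcal L}_p}-\sqrt{\mathcal L_p}\Big)^2\le C\,\frac{W^pD^{1-p/2}\ell^{p/2}+A^p(\ell+\log(1/\delta))}{n},$$

*where $\ell=\log(2k)+\log\min\{n,1+W^p/\mathcal L_p\}$.*

## 4 How large can the gap be?

We next show that the complexity term in (2), including the form of its logarithm, is the correct one.

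**Theorem 3.** *For each $a\ge1$ there are constants $c,C_0>0$ with the following property. Let $k\ge2$, $p\in[1,2]$ and $r>0$. Write $\sigma=\sigma(r)$ and $\varepsilon_0=dk\sigma^p/n$. Suppose that*

$$\varepsilon_0\le r\le\sigma^p,\qquad C_0\log^2k\le d\le(k\sigma^p/r)^a,\qquad\sigma\ge C_0\log n.$$

*Then there is a context distribution for which, with probability at least $7/8$, some $\theta\in[-B,B]^{dk}$ satisfies*

$$cr\le\mathcal L_p\le r/c\qquad\text{and}\qquad\mathcal L_p-\hat{\mathcal L}_p\ge c\sqrt{r\varepsilon_0}.$$

*If $r=\varepsilon_0$, this $\theta$ also satisfies $|\log Z(X_i;\theta)|\le n^{-2}$ for every $i$.*

The upper restriction on $d$ holds whenever the number of features is polynomial in the vocabulary size. Changing $r$ by a constant factor changes $\sigma(r)$ by at most a constant factor, so Theorem 3 matches (3) at constant confidence.

*Proof sketch.* Contexts are edges of bipartite graphs. By chance, some edges are underrepresented in the sample. We group these into complete bipartite subgraphs, greedily as in Chung et al. (1983), and share the subgraphs among the classes. A random embedding in $d$ dimensions lets each class give its own edges a positive score of order $\sigma$, and all other edges a negative score of that order. The model then fails to normalize only on underrepresented contexts.

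At the lowest risk level we obtain the last row of Table 1.

**Corollary 4.** *Let $\sigma_*=BR\sqrt{d\min\{d,\log n\}}$. Suppose that $k\ge2$, $d\ge C\log^2k$, $n\ge d\max\{d,k\}$ and $\sigma_*\ge C\log n$. Consider the largest $\mathcal L_p$ among models with $|\log Z(X_i;\theta)|\le n^{-2}$ for all $i$, taken to be zero if there are none. In the worst case over context distributions, its median is*

$$\Theta(dk\,\sigma_*^p/n).$$

Theorem 3 covers risks up to $\sigma^p$, the scale of a randomly initialized model. We claim no optimality above that level. For $p=1$ and much larger risks, the norm-based bounds of Section 1 can be better than (3).

## 5 Applications

Andreas and Klein proposed applying the normalization penalty to only a subset $H$ of the training contexts. Suppose $H$ is chosen once, independently of the data. Theorem 1 is uniform in $\theta$, so it applies to $H$ however the remaining examples are used. With $\sigma=BR\sqrt{d\log(2k|H|)}$, it gives $\mathcal L_p\le2\hat{\mathcal L}_p+\tau$ as soon as

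$$|H|\ge C\,\frac{dk\sigma^p+\beta^p\log(1/\delta)}{\tau}.$$

For $p=1$ this is $\tilde O(\beta k\sqrt d/\tau)$ contexts. The same guarantee from (1) takes $\tilde O(\beta^2dk/\tau^2)$.

Proposition 2 can also be compared directly with the sparsification results of Section 1. A weighted hypergraph on $D\ge2$ vertices has energy

$$\mathcal E(\theta)=\sum_ew_e\max_{u,v\in e}(\theta_u-\theta_v)^2.$$

**Corollary 5.** *For $\tau\in(0,1)$, some reweighted set of $O(\tau^{-2}D\log D)$ hyperedges approximates $\mathcal E(\theta)$ within a factor $1\pm\tau$ for all $\theta$.*

The bounds of Lee (2023) and Jambulapati et al. (2023) have an additional factor, the logarithm of the largest hyperedge size.

## 6 Relation to neural networks

For $p=2$ the dimension disappears from Proposition 2. Consider a network whose hidden layers are fixed independently of the sample and produce representations of norm at most $\rho$. Let the output weights have Frobenius norm at most $\Lambda$, with $\Lambda\rho\ge\log k$. With probability $1-\delta$, the root mean square log-normalizers on the sample and on the population then differ by at most

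$$C\Lambda\rho\sqrt{\log(2kn/\delta)/n},$$

whatever the width of the network. The same bound holds for the joint features $T(x,y)$ of Andreas et al. (2015) over $k$ outputs. We do not treat hidden layers trained on the same sample.

## 7 Conclusion

The better a log-linear model normalizes, the faster its normalization error generalizes. We have given the exact worst-case order of this effect for the absolute error, the squared error and every power between them. The lower bound needs $d$ to be at least of order $\log^2k$ and the effective score size to be at least of order $\log n$. The exact order for fewer features or smaller weights remains open.

## A Upper bounds

### A.1 Revealing a random vector one scale at a time

For $j\ge0$ put $w_j=\min\{4^j,D^{3/4}2^{j/2}\}$. Thus $w_j=4^j$ when $4^j\le D$, and $w_j=D(4^j/D)^{1/4}$ otherwise. Unmarked norms are Euclidean.

**Lemma 6.** *Let $\omega$ be uniform on a finite set $\Omega$, and let $\theta=\theta(\omega)\in\mathbb R^D$ satisfy $\|\theta\|\le1$. There are successively refining partitions $\mathcal P_0=\{\Omega\},\mathcal P_1,\dots$ such that $\theta$ is constant on the cells of $\mathcal P_j$ for large $j$, and the following hold.*

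*(a) The Shannon entropies $H_j$ of the partitions satisfy $\sum_{j\ge0}H_{j+1}/w_j\le C$.*

*(b) Given $\omega$, draw $\theta'_0,\theta'_1,\dots$ independently, with $\theta'_j$ following the law of $\theta$ on the cell of $\mathcal P_j$ that contains $\omega$. Put*

$$S(v)=\sum_{j\ge0}4^j\langle v,\theta-\theta'_j\rangle^2.$$

*For every fixed $v$ with $\|v\|\le1$ and every integer $m\ge1$, we have $\Pr(S(v)>600m)\le4^{1-m}$.*

*Proof.* Choose orthonormal coordinates in which $\mathbb E\theta\theta^\top$ is diagonal, with entries $\lambda_\alpha$. Then $\sum_\alpha\lambda_\alpha\le1$. Let $M_j$ be the diagonal matrix with entries $\max\{2^j,4^j\sqrt{\lambda_\alpha}\}$. Note that $M_0=I$ and $M_{j+1}\le4M_j$ entrywise. For $j\ge1$, let $\mathcal P_j$ maximize

$$\mathbb E\big\|M_j\mathbb E[\theta\mid\mathcal P]\big\|^2-H(\mathcal P)$$

over all refinements $\mathcal P$ of $\mathcal P_{j-1}$. Write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal P_j]$, $\bar\theta_j=\mathbb E_j\theta$ and $\Delta_j=\bar\theta_{j+1}-\bar\theta_j$.

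*The residuals are subgaussian.* We claim that

$$\mathbb E_j\exp\{\langle u,M_j(\theta-\bar\theta_j)\rangle^2/8\}\le2\qquad\text{whenever }\|u\|\le1.\tag{4}$$

For $j=0$ the exponent is at most $1/2$. For $j\ge1$, fix a cell and $t>0$. Let $q$ be the conditional probability in that cell of the event $\langle u,M_j(\theta-\bar\theta_j)\rangle\ge t$. The variable is centered, so $q<1$.

If $q>0$, split the cell along this event. Per unit of the cell's mass, the first term of the objective gains at least $qt^2$. The entropy gains the binary entropy of $q$, which is at most $q\log(e/q)$. Maximality therefore forces $q\le e^{1-t^2}$. The same holds for $-u$. Integrating the tail bounds the left side of (4) by $1+2e/7<2$.

By Jensen's inequality, (4) also holds with $\Delta_j$ in place of $\theta-\bar\theta_j$. Each coordinate of $M_j(\theta-\bar\theta_j)$ and of $M_j\Delta_j$ therefore has second moment at most $8\log2<6$. In particular $\bar\theta_j\to\theta$. Refining partitions of a finite set stabilize, so $\bar\theta_j=\theta$ for large $j$.

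*Part (a).* Comparing $\mathcal P_{j+1}$ with the candidate $\mathcal P_j$ gives

$$H_{j+1}-H_j\le\mathbb E\|M_{j+1}\Delta_j\|^2\le16\,\mathbb E\|M_j\Delta_j\|^2\le96D.\tag{5}$$

Consider the contribution of coordinate $\alpha$ to $\sum_j4^{-j}\mathbb E\|M_j\Delta_j\|^2$. The scales with $4^j\lambda_\alpha\le1$ contribute at most $\sum_j\mathbb E\Delta_{j,\alpha}^2\le\lambda_\alpha$, by orthogonality of martingale increments. The other scales contribute at most $6\sum_{j:\,4^{-j}<\lambda_\alpha}4^{-j}\le8\lambda_\alpha$. Hence

$$\sum_j4^{-j}(H_{j+1}-H_j)\le144.$$

Since $H_0=0$ and $w_{j+1}\ge\sqrt2\,w_j$, this and (5) give

$$\sum_j\frac{H_{j+1}}{w_j}\le C\sum_j\frac{H_{j+1}-H_j}{w_j}\le C\Big(144+96\sum_{j:\,4^j>D}(D/4^j)^{1/4}\Big)\le C.$$

*Part (b).* Put $\Delta'_j=\theta'_j-\bar\theta_j$. We have

$$2^j|\langle v,\theta-\bar\theta_j\rangle|\le\sum_{l\ge j}2^{j-l}\cdot2^l|\langle v,\Delta_l\rangle|.$$

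The kernel $2^{j-l}$ sums to $2$, so Young's convolution inequality gives

$$S(v)\le8\sum_j4^j\langle v,\Delta_j\rangle^2+2\sum_j4^j\langle v,\Delta'_j\rangle^2.\tag{6}$$

Let $\mathcal G_j$ be generated by $\mathcal P_j$ and $\theta'_0,\dots,\theta'_{j-1}$. Given $\mathcal P_j$, these earlier draws are independent of $(\omega,\theta'_j)$. Let $(\xi_j)$ be either $(\Delta_j)$ or $(\Delta'_j)$. Then $\xi_j$ is $\mathcal G_{j+1}$-measurable, and for all $\|u\|\le1$ and all $z$,

$$\mathbb E\big[e^{\langle u,M_j\xi_j\rangle^2/8}\mid\mathcal G_j\big]\le2,\qquad\mathbb E\langle z,\xi_j\rangle^2\le\mathbb E\langle z,\theta\rangle^2=\sum_\alpha\lambda_\alpha z_\alpha^2.\tag{7}$$

Write $v=u_j+z_j$, where $u_j$ keeps the coordinates with $4^j\lambda_\alpha>4^{-m}$. Summing a geometric series in each coordinate gives

$$\mathbb E\sum_j4^j\langle z_j,\xi_j\rangle^2\le\tfrac43\,4^{-m}.$$

So this sum exceeds $2$ with probability at most $4^{-m}$.

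Next put $b_j=2^j\|M_j^{-1}u_j\|$. Then $b_j\le1$ and

$$\sum_jb_j^2=\sum_\alpha v_\alpha^2\sum_{j:\,4^j\lambda_\alpha>4^{-m}}\min\{1,(4^j\lambda_\alpha)^{-1}\}\le m+2.$$

By (7) and Jensen's inequality, $\mathbb E[\exp\{4^j\langle u_j,\xi_j\rangle^2/8\}\mid\mathcal G_j]\le2^{b_j^2}$. Iterating the conditional expectations gives

$$\mathbb E\exp\Big\{\tfrac18\sum_j4^j\langle u_j,\xi_j\rangle^2\Big\}\le2^{m+2}.$$

So $\sum_j4^j\langle u_j,\xi_j\rangle^2$ exceeds $8(3m+2)\log2$ with probability at most $4^{-m}$.

Outside an event of probability at most $2\cdot4^{-m}$, we conclude that

$$\sum_j4^j\langle v,\xi_j\rangle^2\le4+16(3m+2)\log2\le60m.$$

Apply this to both sums in (6). $\square$

### A.2 A localized Rademacher bound

In the setting of Proposition 2, write $K_\ell=W^pD^{1-p/2}\ell^{p/2}$.

**Lemma 7.** *Fix $x_1,\dots,x_n$, a nonempty compact $\Theta'\subseteq\Theta$, and any $\ell\ge\log(2k)$. For $\omega$ uniform on $\{\pm1\}^n$,*

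$$\mathbb E\sup_{\theta\in\Theta'}\frac1n\sum_i\omega_i|f(x_i;\theta)|^p\le C\sqrt{\frac{K_\ell\sup_{\Theta'}\hat{\mathcal L}_p+W^{2p}e^{-\ell}}{n}}.$$

*Proof.* Rescale so that $\Lambda=\rho=W=1$, and hence $|f|\le2$. Let $\theta(\omega)$ attain the supremum, and apply Lemma 6 to it. Let $F$ be the vector with entries $F_i=|f(x_i;\theta)|^p$.

For a cell $P$ with $a=\mathbb E[\omega\mid P]$, we have

$$e^{\|a\|^2}\le\mathbb E[e^{\langle a,\omega\rangle}\mid P]\le e^{\|a\|^2/2}/\Pr(P).$$

Hence $\mathbb E\|\mathbb E_j\omega\|^2\le2H_j$. By Cauchy–Schwarz and Lemma 6(a),

$$\mathbb E\langle\omega,F\rangle=\sum_j\mathbb E\langle\mathbb E_{j+1}\omega,\ \mathbb E_{j+1}F-\mathbb E_jF\rangle\le C\Big(\sum_i\sum_jw_j\,\mathbb E(F_i-\mathbb E_jF_i)^2\Big)^{1/2}.\tag{8}$$

Fix $i$. Write $f=f(x_i;\theta)$, $f'_j=f(x_i;\theta'_j)$ and $e_j=(f-f'_j)_+$. Given $\mathcal P_j$, the variables $f$ and $f'_j$ are i.i.d., so

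$$\mathbb E(F_i-\mathbb E_jF_i)^2=\mathbb E\Gamma_j,\qquad\Gamma_j=(|f|^p-|f'_j|^p)^2\,\mathbf 1\{f>f'_j\}.$$

Let $g$ be a subgradient at $\theta$ in the convex hull of the $T(x_i,y)$. Then $e_j\le|\langle g,\theta-\theta'_j\rangle|$ for every $j$, with the same $g$. Since $S(\cdot)$ is convex,

$$\sum_j4^je_j^2\le S(g)\le S_*:=\max_yS(T(x_i,y)).\tag{9}$$

Set $s=1800\ell$.

*The event $S_*>s$.* Since $|f|,|f'_j|\le2$, we always have $\Gamma_j\le16e_j^2$. Hence $\sum_jw_j\Gamma_j\le16S_*$. By Lemma 6(b), $\Pr(S_*>t)\le16k\,4^{-t/600}$ for $t\ge600$. Using $k\le e^\ell$,

$$\mathbb E[S_*\mathbf 1\{S_*>s\}]\le16k(s+600)4^{-3\ell}\le Ce^{-\ell}.\tag{10}$$

*The event $S_*\le s$.* We use the following fact about nonnegative sequences:

$$\sum_j4^ja_j^2\le t\quad\Longrightarrow\quad\sum_jw_ja_j^p\le CD^{1-p/2}t^{p/2}.\tag{11}$$

For the terms with $4^j\le D$, this is Hölder's inequality with weights $4^j$. Each remaining term is at most $D^{1-p/2}t^{p/2}(4^j/D)^{1/4-p/2}$. These sum geometrically because $p\ge1$.

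Now suppose $f>f'_j$. There are two cases.

* Suppose $|f'_j|\le2|f|$. The difference of $|f|$ and $|f'_j|$ is at most $\min\{2|f|,e_j\}$. By the mean value theorem, $\Gamma_j\le4(2|f|)^{2p-2}\min\{2|f|,e_j\}^2\le16|f|^pe_j^p$.
* Suppose $|f'_j|>2|f|$. Then $\Gamma_j\le|f'_j|^{2p}$, and (9) gives $|f'_j|\le2e_j\le2^{1-j}\sqrt s$.

Put $\tilde e_j=|f|\,\mathbf 1\{|f|\le2^{1-j}\sqrt s\}$, so that $\sum_j4^j\tilde e_j^2\le16s/3$. Since $f'_j$ has the same law as $f$, the two cases give

$$\mathbb E[\Gamma_j\mathbf 1\{S_*\le s\}]\le16\,\mathbb E\big[|f|^pe_j^p\mathbf 1\{S_*\le s\}\big]+\mathbb E\big[|f|^p\tilde e_j^p\big].$$

Apply (11) pointwise to $(e_j)$ and to $(\tilde e_j)$, and combine with (10). This yields

$$\sum_jw_j\mathbb E\Gamma_j\le C\big(K_\ell\,\mathbb EF_i+e^{-\ell}\big).$$

Substitute into (8) and use $\sum_iF_i\le n\sup_{\Theta'}\hat{\mathcal L}_p$. $\square$

*Proof of Proposition 2.* We use Talagrand's inequality in the form of Bousquet (2002). For a separable class of $[0,b]$-valued functions with variances at most $v$, let $G$ be the supremum of the absolute difference between empirical and true means. Then, with probability at least $1-e^{-t}$,

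$$G\le2\,\mathbb EG+\sqrt{2vt/n}+2bt/n.\tag{12}$$

For $m=0,\dots,\lceil\log n\rceil$, put

$$r_m=(2W)^pe^{-m},\qquad\ell_m=\log(2k)+m,\qquad\Theta_m=\{\theta\in\Theta:\mathcal L_p\le r_m\}.$$

Note that $\Theta_0=\Theta$. For nonempty $\Theta_m$, let $G_m=\sup_{\Theta_m}|\hat{\mathcal L}_p-\mathcal L_p|$. On $\Theta_m$ the losses lie in $[0,A^p]$ and have variance at most $A^pr_m$.

The variable $G_m$ is at most the sum of the two one-sided suprema and the absolute gap at one fixed point of $\Theta_m$. Symmetrization, Lemma 7 and Jensen's inequality therefore give

$$\mathbb EG_m\le C\sqrt{\frac{K_{\ell_m}(r_m+\mathbb EG_m)+W^pr_m}{n}}+\sqrt{\frac{A^pr_m}{n}}.$$

Since $A^p\le4W^p\le CK_{\ell_m}$, solving this inequality yields

$$\mathbb EG_m\le C\Big(\sqrt{K_{\ell_m}r_m/n}+K_{\ell_m}/n\Big).$$

Apply (12) with $t_m=m+1+\log(1/\delta)$. With probability at least $1-\delta$, for all $m$,

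$$G_m\le C(\sqrt{r_m\varepsilon_m}+\varepsilon_m),\qquad\varepsilon_m=(K_{\ell_m}+A^pt_m)/n.$$

Given $\theta$, take the largest $m$ with $\theta\in\Theta_m$. Either $r_m\le e\mathcal L_p$, or $m$ is the last index and $r_m\le4W^p/n\le C\varepsilon_m$. In both cases (3) holds with $\varepsilon_m$ in place of $\varepsilon$. Finally, $m\le\min\{1+\log n,\log(4W^p/\mathcal L_p)\}$, so $\ell_m$ and $m+1$ are both at most $C\ell$. $\square$

### A.3 The main theorem

When $d$ is small we use ordinary chaining over the grids of Andreas and Klein.

**Lemma 8.** *With probability at least $1-\delta$, Equation 3 holds for all $\theta\in[-B,B]^{dk}$ with $\varepsilon=\beta^p(dk+\log(1/\delta))/n$.*

*Proof.* Write $f=\log Z(\cdot;\theta)$. Round $\theta$ to a point $\pi_j\theta$ of a grid with $2^{jdk}$ points, moving each coordinate by at most $B2^{-j}$. In particular $\pi_0\theta=0$. Each score, and hence $\log Z$, moves by at most $\beta2^{-j}$. Put

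$$c_j=\big(|\log Z(\cdot;\pi_j\theta)|-\beta2^{-j}\big)_+.$$

Then $c_0=0$ and $|f|-2\beta2^{-j}\le c_j\le|f|$. So $|f|^p=\sum_jg_j$ uniformly, where $g_j=c_{j+1}^p-c_j^p$. Moreover

$$|g_j|\le\min\{|f|^p,\ 8\beta^p2^{-j}\},\qquad\mathbb Eg_j^2\le8\beta^p2^{-j}\mathcal L_p.$$

There are at most $2^{(2j+1)dk}$ possible functions $g_j$. By Bernstein's inequality, the empirical mean of any one of them is within $\sqrt{2t\,\mathbb Eg_j^2/n}+2t\|g_j\|_\infty/n$ of its mean, except with probability $2e^{-t}$. Take $t=(2j+1)dk+j+2+\log(1/\delta)$. Apply a union bound over all $j$ and all $g_j$, and sum the resulting convergent series over $j$. $\square$

*Proof of Theorem 1.* Let $T(x,y)\in\mathbb R^{dk}$ have $x$ in block $y$ and zeros elsewhere. The function $\log Z(x;\cdot)$ is convex, and its gradient is a convex combination of the $T(x,y)$. So Proposition 2 applies with

$$D=dk,\qquad\Lambda=B\sqrt{dk},\qquad\rho=R\sqrt d,\qquad W=\beta\sqrt k,\qquad A=2\beta.$$

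Invoke it and Lemma 8, each with $\delta/2$.

If $\ell(\mathcal L_p)=d$, then $\sigma(\mathcal L_p)=\beta$ and Lemma 8 gives (2). Otherwise the quantity $\ell$ in Proposition 2 is at most $2\ell(\mathcal L_p)$, so its first term is at most $Cdk\,\sigma(\mathcal L_p)^p$. The terms $A^p\ell$ and $A^p\log2$ obey the same bound, because $\log2\le\ell(\mathcal L_p)\le d^{1-p/2}\ell(\mathcal L_p)^{p/2}$. $\square$

*Proof of Corollary 5.* The choice of sampling weights follows Lee (2023). Discard terms that vanish identically, and write $\mathcal E(\theta)=\sum_e\max_y\langle a_{ey},\theta\rangle^2$. Each $e$ has at most $D^2$ vectors $a_{ey}$, closed under negation. Work in the span of all these vectors, of dimension $D'\le D$.

Choose probability vectors $(c_{ey})_y$ to maximize $\log\det\sum_{e,y}c_{ey}a_{ey}a_{ey}^\top$. Change coordinates so that this matrix is the identity. Then $\|\theta\|^2\le\mathcal E(\theta)$. By first-order optimality, each $(c_{ey})_y$ is supported on the longest $a_{ey}$. Taking the trace shows that the numbers $q_e=\max_y\|a_{ey}\|^2/D'$ sum to one.

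Sample $n$ hyperedges from $q$. Apply Proposition 2 with $p=2$ and $\delta=1/2$ to

$$f(e;\theta)=q_e^{-1/2}\max_y\langle a_{ey},\theta\rangle,\qquad\Theta=\{\theta:\mathcal E(\theta)=1\}.$$

We may take $W=A=\sqrt{D'}$. Also $\mathcal L_2=1$, so $\ell=O(\log D)$. Thus $n=O(\tau^{-2}D\log D)$ gives $|\hat{\mathcal L}_2-1|\le\tau$ on $\Theta$. Homogeneity extends the approximation to all $\theta$. $\square$

## B Lower bounds

We use two published results.

* **Klein and Young (2015).** Let $Y$ be binomial with mean $\nu$ and success probability at most $1/2$. If $0<t\le1/2$ and $t^2\nu\ge3$, then $\Pr(Y\le(1-t)\nu)\ge e^{-9t^2\nu}$.
* **Kővári, Sós and Turán (1954).** A bipartite graph with $N$ vertices on each side and no copy of $K_{m,m}$ has at most $(m-1)^{1/m}N^{2-1/m}+(m-1)N$ edges.

*Proof of Theorem 3.* Let $c_1\le e^{-42}$ be a small constant depending only on $a$, to be fixed below. Constants implicit in $\asymp$ may depend on $a$ and $c_1$. The constant $C_0$ is chosen last.

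*Parameters.* Put $u=\sigma^p/r$, so that $1\le u\le n/(dk)$. Define

$$h=12+\min\{\tfrac13\log u,\ \tfrac12c_1d\},\qquad m=\max\Big\{1,\Big\lfloor\frac{\log k}{8h}\Big\rfloor\Big\},$$

$$N=\lceil8m\sqrt k\,e^{3h/2}\rceil,\qquad b=\Big\lfloor\frac{c_1d}{m^2h}\Big\rfloor,\qquad\nu=\frac{hr}{\varepsilon_0}\ge h.$$

For $C_0$ large, $m^2h\le\max\{h,\log^2k\}\le c_1d$. So $b\ge1$ and $bm^2h\asymp d$.

We have $u\le\beta^p/r\le2ud$, $u\le n$ and $d\le(ku)^a$. Together with $\log k\le d$, these give

$$\ell(r)\asymp\min\{d,\log(ku)\}\asymp\log k+h\asymp mh.\tag{13}$$

Depending on which term attains the minimum in $h$, either $\log b\le a(\log k+3h)$ or $\log b\le\log(c_1d)\le h$. Since $mh\ge\max\{h,(\log k)/16\}$, it follows that

$$\log(kNb)\le C_a\,mh,\tag{14}$$

with $C_a$ independent of $c_1$.

*The distribution.* Take $b$ disjoint copies of $K_{N,N}$, and give each edge probability $\nu/n$. Since $N^2\le81km^2e^{3h}$, the total mass of the edges is at most

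$$81c_1e^{3h}/u\le81c_1e^{36}<1/2.$$

Put the remaining mass on one extra atom. We first draw the sample from this abstract space, and attach feature vectors afterwards.

*Rare edges.* If $\nu>h$, call an edge *rare* when it is sampled at most $\nu-\frac12\sqrt{\nu h}$ times. If $\nu=h$, call it rare when it is never sampled. Either way, a rare edge has count at most $\nu-\frac12\sqrt{\nu h}$.

Each edge is rare with probability at least $e^{-3h}$. In the first case this is the Klein–Young bound with $t=\frac12\sqrt{h/\nu}$. In the second it follows from $(1-\nu/n)^n\ge e^{-2\nu}$.

The events that two different edges are rare are negatively correlated, because conditioning on a larger count for one edge makes the other count stochastically smaller. So the number of rare edges in a copy has variance at most its mean. That mean is at least $e^{-3h}N^2\ge64km^2\ge128$.

Call a copy *good* if it has at least $\frac12e^{-3h}N^2$ rare edges. By Chebyshev's inequality, a copy fails to be good with probability at most $1/32$. By Markov's inequality, there are at least $b'=\lceil b/2\rceil$ good copies with probability at least $15/16$. On this event, keep exactly $b'$ of them.

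*Assigning rare edges to classes.* Each good copy contains $k-1$ edge-disjoint copies of $K_{m,m}$ made of rare edges. To see this, remove them one at a time. Fewer than $km^2$ edges are ever removed, so more than $\frac14e^{-3h}N^2$ rare edges always remain. This suffices if $m=1$. If $m\ge2$, then $N^{1/m}\ge k^{1/(2m)}\ge e^{4h}$. The Kővári–Sós–Turán threshold is then at most

$$3N^{2-1/m}\le3e^{-4h}N^2<\tfrac14e^{-3h}N^2,$$

so another $K_{m,m}$ exists.

Give each class $y<k$ one of these subgraphs from each of the $b'$ copies. Let $V_y$ be the set of their $s=2mb'$ vertices. An edge is assigned to $y$ exactly when both its endpoints lie in $V_y$. The total number $J=(k-1)m^2b'$ of assigned edges satisfies $Jh\asymp dk$.

*Features and weights.* Let $d'=\lfloor d/2\rfloor$. Independently of the sample, give each vertex $v$ an independent uniform vector $z_v\in\{\pm1\}^{d'}$. The first $d'$ features of an edge $vw$ are $\frac R2(z_v+z_w)$, and those of the extra atom are zero. The remaining features always equal $R$.

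Put $\zeta_y=\operatorname{sign}\sum_{v\in V_y}z_v$ coordinatewise, with $\operatorname{sign}0=0$. Let $\mu$ be the expected absolute value of an average of $s$ random signs. By Khintchine's inequality, $(2s)^{-1/2}\le\mu\le s^{-1/2}$.

Given the sample, $\zeta_y^\top z_v/d'$ is an average of $d'$ independent variables in $[-1,1]$. By symmetry its mean is $\mu\mathbf 1\{v\in V_y\}$. By Hoeffding's inequality and a union bound,

$$\big|\zeta_y^\top z_v/d'-\mu\mathbf 1\{v\in V_y\}\big|\le\mu/8\quad\text{for all }y<k\text{ and all }v,\tag{15}$$

except with probability at most $4kNb\exp\{-d'/(256s)\}$. We have $d'/s\ge mh/(6c_1)$. By (14), this probability is at most $1/16$ once $c_1$ is small enough.

By Fubini's theorem, we can now fix the vectors $z_v$ so that, with probability at least $7/8$ over the sample, there are enough good copies and (15) holds. This fixes the context distribution.

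Put $\gamma=BRd'\mu/2$. By (13), $s\asymp d/\ell(r)$, so $\gamma\asymp\sigma$. For $C_0$ large, $\gamma\ge12\log n$.

For $y<k$, let the first $d'$ weights of $\theta_y$ be $B\zeta_y$. Use the constant features to add $-3\gamma/2$ to its score. This is possible because $3\gamma/2\le BR(d-d')$. Set $\theta_k=0$.

By (15), class $y<k$ gives its own edges a score in $[\gamma/4,3\gamma/4]$, and gives every other context a score of at most $-\gamma/4$. Since $k\le n$,

$$\gamma/4\le\log Z\le\gamma\ \text{ on assigned edges},\qquad0\le\log Z\le ke^{-\gamma/4}\le n^{-2}\ \text{ elsewhere}.$$

*The risks.* The assigned edges have total probability $J\nu/n\asymp1/u$, and all of them are rare. Hence

$$\mathcal L_p\asymp\sigma^p/u=r,\qquad\mathcal L_p-\hat{\mathcal L}_p\ge\frac{J(\gamma/4)^p\sqrt{\nu h}}{2n}-n^{-2}\ge c\sqrt{r\varepsilon_0}.$$

In both estimates, the contribution of at most $n^{-2}$ from the other contexts is negligible. This is because $r\ge\varepsilon_0\ge C_0/n$ and $C_0$ is large.

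If $r=\varepsilon_0$, then $\nu=h$ and no assigned edge is sampled. So $|\log Z(X_i;\theta)|\le n^{-2}$ for every $i$. $\square$

*Proof of Corollary 4.* Since $k\le n$, we have $\sigma(0)\le C\sigma_*$. The models in question have $\hat{\mathcal L}_p\le n^{-2}$, so Theorem 1 with $\delta=1/8$ gives the upper bound.

For the lower bound, $\sigma(\cdot)$ is positive, continuous and nonincreasing, so some $r$ solves $r=dk\,\sigma(r)^p/n$. For this $r$ we have $r\le\sigma(r)^p$ and

$$k\sigma(r)^p/r=n/d\ge\max\{d,\sqrt n\}.$$

It follows that $\ell(r)\ge\min\{d,\frac12\log n\}$, so $\sigma(r)\asymp\sigma_*$. Theorem 3 now applies with $a=1$ and $r=\varepsilon_0$. $\square$
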